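# The Exact Order of Broyden's Method from Typical Nearby Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Gay proved that Broyden's method for $n$ nonlinear equations has local R-order at least $2^{1/(2n)}$, and he suggested that this value is often exact. We show that the typical order is instead the positive root $\theta_n$ of
$$t^{2n+1}=2t+1 .$$
Let $n\ge2$, let $f$ be smooth near a zero $x^*$ with $f'(x^*)$ nonsingular, and suppose that $f'(x^*)u$ and $f''(x^*)[u,u]$ are linearly independent for some $u$. Consider all starting points and matrices within $\delta$ of $x^*$ and $f'(x^*)$. For all but a fraction $O(\delta^\nu)$ of them, where $\nu>0$, Broyden's good and bad methods with unit steps have Q-order and R-order exactly $\theta_n$. On these runs the errors satisfy $e_{k+2n+1}\sim Ce_{k+1}^2e_k$ with $C>0$, and the relative error of the matrices tends to a nilpotent matrix of rank $n-1$. For $f$ with generic Taylor coefficients, the same holds when the starting matrix is the exact Jacobian at the starting point.

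## Contents

1. Introduction
2. A Polynomial Form of the Iteration
3. An Invariant Region
4. Exact Order from Typical Starts
5. Runs from Arbitrary Starts
6. Concluding Remarks
7. References

## 1. Introduction

The methods of Broyden [1965] extend the secant method to a system $f(x)=0$ of $n$ equations in $n$ unknowns, using one evaluation of $f$ per step. Given $x_0\in\mathbb R^n$ and $B_0\in\mathbb R^{n\times n}$, and writing $f_k=f(x_k)$, the iteration with unit steps is

$$s_k=-B_k^{-1}f_k,\qquad x_{k+1}=x_k+s_k, \tag{1.1a}$$
$$y_k=f_{k+1}-f_k,\qquad w_k=c_k/(c_k^Ts_k), \tag{1.1b}$$
$$B_{k+1}=B_k+(y_k-B_ks_k)w_k^T. \tag{1.1c}$$

The good method takes $c_k=s_k$, and the bad method takes $c_k=B_k^Ty_k$. Throughout, $f$ is $C^\infty$ near a zero $x^*$, the matrix $A=f'(x^*)$ is nonsingular, norms are Euclidean or induced by the Euclidean norm, and $e_k=\|x_k-x^*\|$.

For $n=1$ both methods are the secant method, whose order is $(1+\sqrt5)/2$ when $f''(x^*)\ne0$. We seek the corresponding number for $n\ge2$.

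Broyden, Dennis, and Moré [1973] proved local Q-superlinear convergence, and Lin, Ye, and Zhang [2021] gave explicit superlinear bounds. Gay [1979] found that (1.1) solves nonsingular linear systems in at most $2n$ steps, a fact that O'Leary [1995] later explained through nested subspaces. Gay deduced that the good method converges $2n$-step Q-quadratically, so that its R-order is at least $2^{1/(2n)}$. Since linear systems can require all $2n$ steps, he suggested that the R-order of both methods is often exactly $2^{1/(2n)}$. From high-precision experiments, Mannel [2021] conjectured that the good method has Q-order at least $2^{1/(2n)}$ and, for $n>1$, is $(2n-1)$-step Q-quadratically convergent. We know of no published determination of the order that the methods typically have when $n\ge2$.

We show that, for typical starts near $(x^*,A)$ and under a nondegeneracy condition on $f''(x^*)$,

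$$e_{k+2n+1}\sim Ce_{k+1}^2e_k,\qquad \frac{\log e_{k+1}}{\log e_k}\to\theta_n,\qquad\text{where }\ \theta_n^{2n+1}=2\theta_n+1 . \tag{1.2}$$

Here "typical" means that the proportion of exceptional starts within distance $\delta$ of $(x^*,A)$ tends to zero with $\delta$. The number $\theta_1$ is the golden ratio, and $\theta_n^{2n}=2+1/\theta_n\to3$. Thus for large $n$, a block of $2n$ steps nearly triples the number of correct digits.

Section 2 rewrites (1.1) as an exact recurrence for two polynomials. Section 3 exhibits a region in which one term dominates each equation of this recurrence, and shows that a run entering the region obeys (1.2). Section 4 proves the main results, Theorems 4.1 and 4.2, by showing that typical runs enter the region. Section 5 shows that, from any start, a run with an exact Q-order and a nondegenerate limit matrix has one of the orders $\theta_1,\dots,\theta_n$. Section 6 draws consequences for efficiency and states what remains open.

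## 2. A Polynomial Form of the Iteration

From now on $n\ge2$. We translate $x^*$ to $0$ and replace $f$ and $B_k$ by $A^{-1}f$ and $A^{-1}B_k$. The steps are unchanged, provided that $c_k$ for the bad method is now read as $B_k^TA^TAy_k$. After this normalization
$$f(x)=x+Q(x)+O(\|x\|^3),$$
where $Q(x)=\frac12A^{-1}f''(x^*)[x,x]$ in terms of the original $f$. Put
$$E_k=B_k-I,\qquad g_k=y_k-s_k,\qquad r_k=\|s_k\|,\qquad u_k=s_k/r_k .$$
Since $y_k-B_ks_k=f_{k+1}$, we have

$$f_{k+1}=g_k-E_ks_k,\qquad E_{k+1}=E_k+f_{k+1}w_k^T,\qquad w_k^Ts_k=1 . \tag{2.1}$$

In Sections 2 and 3, constants depend only on $n$, $A$, and bounds for the first three derivatives of $f$ on a fixed ball, except in statements about $k\to\infty$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

There is $\eta_0\in(0,1/10]$ such that, if $0<\|x_k\|\le2\eta_0$ and $\|E_k\|\le2\eta_0$, then step $k$ is defined and

$$\|x_k\|\asymp\|f_k\|\asymp r_k,\quad \|g_k\|\le Cr_k^2,\quad \|w_k\|\le C/r_k,\quad \|x_{k+1}\|\le C\|f_{k+1}\| . \tag{2.2}$$

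For the bad method, the bound on $w_k$ holds because $c_k=A^TAs_k+O(\eta_0r_k)$.

Let $\operatorname{adj}$ denote the adjugate. We use the standard identities

$$\det(X+ab^T)=\det X+b^T\operatorname{adj}(X)a, \tag{2.3a}$$
$$\operatorname{adj}(X+ab^T)a=\operatorname{adj}(X)a,\qquad b^T\operatorname{adj}(X+ab^T)=b^T\operatorname{adj}(X). \tag{2.3b}$$

Define one scalar polynomial and two vector polynomials in $\lambda$:
$$P_k=\det(\lambda B_k-E_k)=\sum_{i=0}^np_{k,i}\lambda^{n-i},$$
$$F_k=\operatorname{adj}(\lambda B_k-E_k)f_k=\sum_{i=1}^nF_{k,i}\lambda^{n-i},\qquad G_k=\operatorname{adj}(\lambda B_k-E_k)g_k=\sum_{i=1}^nG_{k,i}\lambda^{n-i}.$$
We set $F_{k,n+1}=0$.

**Lemma 2.1:** The iteration (1.1) satisfies

$$F_{k+1}=P_ks_k+\lambda F_k+G_k,\qquad P_{k+1}=\lambda w_k^T(F_{k+1}-F_k)-w_k^TG_k . \tag{2.4}$$

For $1\le i\le n$,

$$F_{k+1,i}=p_{k,i}s_k+F_{k,i+1}+G_{k,i}, \tag{2.5a}$$
$$p_{k+1,i}=w_k^T(F_{k+1,i+1}-F_{k,i+1}-G_{k,i}), \tag{2.5b}$$
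$$E_kF_{k,i}=B_kF_{k,i+1}-p_{k,i}f_k . \tag{2.5c}$$

Moreover,

$$F_{k,1}=-p_{k,0}s_k,\qquad p_{k,0}=\det B_k=1-\sum_{i=1}^np_{k,i}. \tag{2.5d}$$

**Proof:** Let $X_k=\lambda B_k-E_k$. Then $X_{k+1}=X_k+(\lambda-1)f_{k+1}w_k^T$, so (2.3) gives
$$F_{k+1}=\operatorname{adj}(X_k)f_{k+1},\qquad P_{k+1}=P_k+(\lambda-1)w_k^TF_{k+1}.$$
By (2.1), $X_ks_k=-\lambda f_k+f_{k+1}-g_k$. Multiplying by $\operatorname{adj}(X_k)$ gives the first equation of (2.4). Applying $w_k^T$ to that equation gives $P_k-w_k^TF_{k+1}=-\lambda w_k^TF_k-w_k^TG_k$, and the second equation follows.

Equations (2.5a,b) compare coefficients in (2.4), and (2.5c) compares coefficients in $X_kF_k=P_kf_k$. Finally, $F_{k,1}=\operatorname{adj}(B_k)f_k$ and $P_k(1)=\det I=1$, which gives (2.5d). ∎

Gay's termination theorem can be read off from (2.4). For linear $f$ we have $G_k=0$. If $\lambda^j$ divides $P_k$ and $F_k$, then $\lambda^{j+1}$ divides $P_{k+1}$, $F_{k+2}$, and $P_{k+2}$. Since $F_{2n}$ has degree less than $n$, it must vanish. For nonlinear $f$, the term $G_k$ replenishes the constant coefficient of $P_{k+1}$ at every step, and this determines the order.

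## 3. An Invariant Region

We call a run of (1.1) *regular* if it is defined for all $k$, if $0<e_k\to0$, and if the following hold.

- **(R1)** $E_k$ tends to a nilpotent matrix $N$ of rank $n-1$. Up to sign, $u_k$ tends to a unit vector $u_*$ spanning $\ker N$.
- **(R2)** $e_{k+2n+1}/(e_{k+1}^2e_k)\to\|N^{n-1}Q(u_*)\|^2>0$.
- **(R3)** $\theta_n^{-k}\log(1/e_k)$ tends to a finite positive limit.

In the original variables, (R1) says that $B_k\to A(I+N)$. By (R3), a regular run has Q-order and R-order exactly $\theta_n$.

Fix a scale $\eta\in(0,\eta_0]$ for the matrix error. We interleave the normalized coefficients of $P_k$ and $F_k$ by setting $\pi_{k,-1}=\pi_{k,0}=1$ and

$$\pi_{k,2i-1}=\frac{|p_{k,i}|}{\eta^i}\ \ (1\le i\le n),\qquad \pi_{k,2i}=\frac{\|F_{k,i+1}\|}{r_k\eta^i}\ \ (1\le i<n),\qquad \pi_{k,2n}=\frac{r_k}{\eta}. \tag{3.1}$$

When a single step is under discussion we omit $k$ and mark the index $k+1$ by a superscript $+$. If all the $\pi_j$ are positive, put $q_0=1$ and

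$$q_j=\frac{\pi_j}{\pi_{j-2}}\ \ (1\le j\le2n),\qquad q_{2n+1}=\frac{\eta\pi_1^2\pi_{2n}}{\pi_{2n-1}},\qquad q_{2n+2}=\eta^2q_1q_2^2 . \tag{3.2}$$

The number $\eta q_{k,j}$ will serve as a forecast of $r_{k+j}/r_{k+j-1}$. Finally, put

$$\gamma_j=\frac{q_j}{q_{j-1}}\ \ (1\le j\le2n+2),\qquad \bar\gamma=\max_j\gamma_j,\qquad \kappa=\frac{\|\operatorname{adj}(E)Q(u)\|}{\eta^{n-1}} . \tag{3.3}$$

Every hypothesis on $\bar\gamma$ includes the assumption that all $\pi_j$ are positive. Since $\pi_{j+1}/\pi_j=\gamma_{j+1}\gamma_{j-1}\cdots$, the inequality $\bar\gamma\le1$ implies

$$\pi_{j+1}\le\bar\gamma\,\pi_j\qquad(0\le j<2n). \tag{3.4}$$

**Lemma 3.1:** There is a constant $L_0$ with the following property. Suppose $L\ge L_0$ and
$$0<\|x\|\le\eta,\qquad\|E\|\le2\eta,\qquad\kappa\ge1/L,\qquad\bar\gamma\le L^{-9}.$$
Then

$$\|x^+\|\le C\bar\gamma\eta r,\quad E^+=E+O(\bar\gamma\eta),\quad u^+=\pm u+O(\bar\gamma),\quad\kappa^+=\kappa+O(\bar\gamma). \tag{3.5}$$

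With $\doteq$ denoting equality up to a factor $1+O(L^2\bar\gamma)$, we also have

$$\pi^+_{2i-1}\doteq\pi_{2i},\qquad \pi^+_{2i}\doteq\pi_{2i+1}/\pi_1\qquad(1\le i<n), \tag{3.6a}$$
$$\pi^+_{2n-1}\doteq\kappa\,\pi_{2n},\qquad \pi^+_{2n}\doteq\eta\,\pi_1\pi_{2n}. \tag{3.6b}$$

**Proof:** By (2.5d) and (3.4), $p_0=1+O(\bar\gamma)$. By (2.5c), (2.2), and (3.4),

$$\|EF_i\|\le Cr\eta^i\pi_{2i-1}\le C\bar\gamma\eta\|F_i\|\qquad(1\le i\le n). \tag{3.7}$$

In particular $\|Eu\|\le C\bar\gamma\eta$. Also $r=\eta\pi_{2n}\le\bar\gamma\eta$. Thus (2.1) gives $\|f^+\|\le C\bar\gamma\eta r$. This proves the first two assertions of (3.5), and it shows that $p_0^+=1+O(\bar\gamma)$.

The coefficient of $\lambda^{n-i}$ in $\operatorname{adj}(\lambda B-E)$ is $O(\eta^{i-1})$. Hence

$$\|G_i\|\le C\eta^{i-1}r^2=Cr\eta^i\pi_{2n}. \tag{3.8}$$

By (3.4), the first term on the right of (2.5a) therefore dominates:

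$$F_i^+=p_i\,r\,(u+O(\bar\gamma))\qquad(1\le i\le n). \tag{3.9}$$

Since $F_1^+=-p_0^+s^+$, the case $i=1$ gives $u^+=\pm u+O(\bar\gamma)$ and $r^+\doteq\eta\pi_1r$. As $Q$ is even, this completes (3.5). The formulas for the even indices in (3.6) also follow from (3.9).

For the odd indices we must show that little is lost when $w^T$ is applied in (2.5b). The norm of $\operatorname{adj}(E)$ is the product of the $n-1$ largest singular values of $E$. Since $\kappa\ge1/L$ and $\|E\|\le2\eta$, each of these is at least $\eta/(CL)$. Consequently, if $a\ne0$ and $\|Ea\|\le\beta\eta\|a\|$, then $a/\|a\|$ lies within $O(L\beta)$ of the last right singular vector of $E$, up to sign. This applies to $u$ with $\beta=C\bar\gamma$. Because $w^Tu=1/r$ and $\|w\|\le C/r$, we obtain

$$|w^Ta|=\frac{\|a\|}{r}\bigl(1+O(L\beta+L\bar\gamma)\bigr). \tag{3.10}$$

Let $i<n$. By (3.7) and (3.10), $|w^TF_{i+1}|\doteq\eta^i\pi_{2i}$. The other two terms of (2.5b) are $O(\eta^{i+1}\pi_{2i+1})$ and $O(\eta^i\pi_{2n})$, by (3.9) and (3.8). Both are $O(\bar\gamma\eta^i\pi_{2i})$, so $\pi^+_{2i-1}\doteq\pi_{2i}$.

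For $i=n$, (2.5b) gives $|p_n^+|=|w^T\operatorname{adj}(E)g|$. Since $x=-s+x^+$, Taylor's formula yields $g=-r^2(Q(u)+O(\bar\gamma))$. The vector $a=\operatorname{adj}(E)Q(u)$ has norm $\kappa\eta^{n-1}$, and
$$\|Ea\|=|\det E|\,\|Q(u)\|\le C\eta^n\pi_{2n-1}\le CL\bar\gamma\eta\|a\| .$$
Thus (3.10) gives $|p_n^+|\doteq\kappa\eta^{n-1}r$, which is the remaining formula. ∎

We next show that the hypotheses of the lemma reproduce themselves. The constant $L_0$ is enlarged as necessary.

**Theorem 3.2:** Let $\eta\le\eta_0$ and $L\ge L_0$. Suppose that at some step $K$,

$$0<\|x_K\|\le\eta,\qquad\|E_K\|\le\eta,\qquad\kappa_K\ge2/L,\qquad\bar\gamma_K\le L^{-12n}. \tag{3.11}$$

Then the run is regular, and for all $k\ge K$,

$$\frac1L\le\kappa_k\le L,\qquad\frac1{2L}\le\frac{q_{k+1,j}}{q_{k,j+1}}\le2L\qquad(1\le j\le2n+1). \tag{3.12}$$

**Proof:** Whenever Lemma 3.1 applies, we have $1/L\le\kappa\le C\le L$. Substituting (3.6) in (3.2) gives
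$$q^+_{2n-1}\doteq\kappa q_{2n},\qquad q^+_{2n+1}\doteq q_{2n+2}/\kappa,$$
and $q_j^+\doteq q_{j+1}$ for every other $j$ with $1\le j\le2n+1$. Thus (3.12) holds at that step. It follows that

$$\gamma_j^+\le4L^2\gamma_{j+1}\quad(1\le j\le2n+1),\qquad\gamma^+_{2n+2}\le16L^4\gamma_2\gamma_3^2 . \tag{3.13}$$

Let $\Gamma=\max_jL^{3j}\gamma_j$. By (3.11), $\Gamma_K\le L^{-3n}$. If $\Gamma\le L^{-3n}$ and the lemma applies, then (3.13) gives
$$\Gamma^+\le\max\{4\Gamma/L,\ 16L^{6n-14}\Gamma^3\}\le\Gamma/2 .$$
So $\bar\gamma_k\le2^{K-k}L^{-9}$ as long as the lemma has applied at all earlier steps from $K$ on. By (3.5), the total changes in $E_k/\eta$ and $\kappa_k$ over those steps are $O(L^{-9})$. Hence $\|E_k\|\le2\eta$ and $\kappa_k\ge1/L$, and also $0<\|x_k\|\le\eta$. By induction, the lemma applies for all $k\ge K$.

Since $\sum\bar\gamma_k<\infty$, (3.5) shows that $x_k\to0$, that $e_k\sim r_k$, that $E_k$ has a limit $N$, and that $\pm u_k$ has a limit $u_*$. By (3.7), $Nu_*=0$. By (3.4), $P_k\to\lambda^n$. Thus $(I+N)^{-1}N$ is nilpotent, and so is $N$. Therefore $\operatorname{adj}(N)=\pm N^{n-1}$, and
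$$\kappa_*:=\|N^{n-1}Q(u_*)\|=\eta^{n-1}\lim\kappa_k>0 .$$
In particular $N$ has rank $n-1$, which proves (R1).

Let $\rho_k=r_{k+1}/r_k$. As $k\to\infty$, (3.6) gives
$$|p_{k,1}|\sim\rho_k,\qquad|p_{k,i+1}|\sim\rho_k|p_{k+2,i}|\ \ (1\le i<n),\qquad|p_{k+1,n}|\sim\kappa_*r_k .$$
Combining these, we find

$$\rho_{k+1}\rho_{k+3}\cdots\rho_{k+2n-1}\sim\kappa_*r_k . \tag{3.14}$$

The product of (3.14) for $k$ and for $k+1$ is $r_{k+2n+1}/r_{k+1}\sim\kappa_*^2r_kr_{k+1}$. This proves (R2).

It follows that $a_k=\log(1/e_k)$ satisfies
$$|a_{k+2n+1}-2a_{k+1}-a_k|\le b$$
for some $b$. The root $\theta_n>1$ of $t^{2n+1}-2t-1$ is simple. Every other root $t$ satisfies $|t|^{2n+1}=|2t+1|<2|t|+1$, so $|t|<\theta_n$. By variation of constants, $a_k/\theta_n^k$ has a finite limit. The sequence $\tilde a_k=a_k-b$ is eventually positive and satisfies $\tilde a_{k+2n+1}\ge2\tilde a_{k+1}+\tilde a_k$. It is therefore eventually bounded below by a positive multiple of $\theta_n^k$, which proves (R3). ∎

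## 4. Exact Order from Typical Starts

We state the main results in the original variables. Each holds for the good method and for the bad method.

**Theorem 4.1:** Let $n\ge2$, and let $f$ be $C^\infty$ near $x^*$, with $f(x^*)=0$ and $A=f'(x^*)$ nonsingular. Suppose that

$$Au\ \text{ and }\ f''(x^*)[u,u]\ \text{ are linearly independent for some }u\in\mathbb R^n. \tag{4.1}$$

(a) There is a nonzero polynomial $\Pi$ on $\mathbb R^n\times\mathbb R^{n\times n}$ such that, if $\Pi(\xi,D)\ne0$, the run from
$$x_0=x^*+\tau\xi,\qquad B_0=A+\tau D$$
is regular for all sufficiently small $\tau>0$.

(b) There are $C,\nu>0$ such that, for all small $\delta>0$, the starts with $\|x_0-x^*\|\le\delta$ and $\|B_0-A\|\le\delta$ give regular runs, except for a subset of relative Lebesgue measure at most $C\delta^\nu$.

Condition (4.1) is necessary for any run to be regular. If it fails, then $Q(u_*)$ is a multiple of $u_*$, so $N^{n-1}Q(u_*)=0$.

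The common choice $B_0=f'(x_0)$ confines the start to a set of measure zero, so it needs a separate statement.

**Theorem 4.2:** Fix $n\ge2$ and a nonsingular matrix $A$. There are an integer $M$, depending only on $n$, and a nonzero polynomial $\Pi(\xi,J)$ with the following property. Let $f$ be $C^\infty$ near $x^*$, with $f(x^*)=0$ and $f'(x^*)=A$, and let $J=(f''(x^*),\dots,f^{(M)}(x^*))$.

(a) If $\Pi(\xi,J)\ne0$, the run from $x_0=x^*+\tau\xi$ and $B_0=f'(x_0)$ is regular for all sufficiently small $\tau>0$.

(b) Suppose $\Pi(\cdot,J)\not\equiv0$, which excludes only a proper algebraic set of $J$. Then, with $B_0=f'(x_0)$, all but a fraction $O(\delta^\nu)$ of the points $x_0$ within $\delta$ of $x^*$ give regular runs, for some $\nu>0$.

A typical start does not satisfy (3.11). We shall find a small open set of directions that do, and use it to compute the exact power of $\tau$ carried by each quantity at each later step. For polynomial $f$ these quantities have rational squares, so the same powers occur for almost every direction. After enough steps, the powers alone imply (3.11).

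Define integers $d_j$ by

$$d_1=\dots=d_{2n}=0,\qquad d_{2n+1}=1,\qquad d_{j+2n+1}=2+d_j+2d_{j+1}\quad(j\ge1). \tag{4.2}$$

**Lemma 4.3:** There is $K=K(n)\ge2$ such that $0<d_{K+1}<d_{K+2}<\cdots$.

**Proof:** Let $d_j'=d_j-d_{j-1}$. Then $d'_2=\dots=d'_{2n}=0$ and $d'_{2n+1}=d'_{2n+2}=1$, while
$$d'_{j+2n+1}=d'_j+2d'_{j+1}\qquad(j\ge2).$$
So all $d'_j$ are nonnegative, and $d'_j>0$ implies $d'_{j+2n}>0$ and $d'_{j+2n+1}>0$. Since $2n$ and $2n+1$ are coprime, $d'_j>0$ for all large $j$. ∎

We return to the normalized variables. We say that a family of runs depending on $\tau$ has *standard exponents* if, with $\eta=\tau$ and as $\tau\to0$, we have $r_0\asymp\tau$, $r_1\asymp\tau^2$, and

$$\kappa_k\asymp1,\qquad q_{k,j}\asymp\tau^{d_{k+j}}\quad(1\le j\le2n+2)\qquad\text{for each fixed }k\ge2. \tag{4.3}$$

The constants here may depend on $k$ and on the family.

Suppose that, at one fixed step, (3.11) holds for all small $\tau$ with a fixed $L$, and that the relations in (4.3) hold at that step. Then they hold at every later step, by (3.12), (4.2), and the identity $q_{2n+2}=\tau^2q_1q_2^2$.

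We also record that, when $\eta=\tau$,

$$\gamma_{2n+1}=\frac{\tau\pi_1^2\pi_{2n-2}}{\pi_{2n-1}},\qquad\gamma_{2n+2}=\frac{\tau\pi_2^2\pi_{2n-1}}{\pi_1\pi_{2n}}. \tag{4.4}$$

**Lemma 4.4:** Under (4.1), there is a nonempty open set of pairs $(\xi,D)$ for which the runs from $x_0=\tau\xi$, $E_0=\tau D$ have standard exponents.

**Proof:** By (4.1), there is a basis $b_1,\dots,b_n$ with $\|b_1\|=1$ and $b_n$ a multiple of $Q(b_1)$. Define $N_0$ by $N_0b_1=0$ and $N_0b_{i+1}=b_i$. After rescaling $b_2,\dots,b_n$, we may assume $\|N_0\|<1$. Let $z^T$ be the first coordinate functional of this basis.

For small $\sigma>0$, put $\sigma_0=1$ and $\sigma_j=\sigma^{2^j}$ for $j\ge1$. Set

$$D=N_0-\Bigl(\sum_{i=1}^n\sigma_{2i-1}b_i\Bigr)z^T,\qquad\chi=\sum_{i=1}^n\sigma_{2i-2}b_i, \tag{4.5}$$

and write $\operatorname{adj}(\lambda I-D)\chi=\sum_{i=1}^nV_i\lambda^{n-i}$, with $V_{n+1}=0$.

Since $\operatorname{adj}(\lambda I-N_0)=\sum_i\lambda^{n-i}N_0^{i-1}$, the identities (2.3) give
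$$\det(\lambda I-D)=\lambda^n+\sum_{i=1}^n\sigma_{2i-1}\lambda^{n-i},\qquad z^TV_i=\sigma_{2i-2}.$$
Moreover $DV_i=V_{i+1}-\sigma_{2i-1}\chi$. For $D$ near $N_0$, every vector $V$ satisfies $\|V\|\le C(\|DV\|+|z^TV|)$. Downward induction on $i$ therefore gives $\|V_i\|\asymp\sigma_{2i-2}$ as $\sigma\to0$.

Take $\xi=\sigma_{2n}\chi$. As $\tau\to0$,
$$\pi_{0,2i-1}\to\sigma_{2i-1},\qquad\pi_{0,2i}\to\|V_{i+1}\|/\|\chi\|\ \ (i<n),\qquad\pi_{0,2n}\to\|\xi\| .$$
Thus $\lim_{\tau\to0}\pi_{0,j}\asymp\sigma_j$ for $1\le j\le2n$. Since $2^j>2^{j-1}+2^{j-2}$, the limits of $\gamma_{0,1},\dots,\gamma_{0,2n}$ tend to zero with $\sigma$. The limit of $\kappa_0$ tends to $\|N_0^{n-1}Q(b_1)\|>0$. For fixed $\sigma$, (4.4) shows that $\gamma_{0,2n+1}$ and $\gamma_{0,2n+2}$ are $O(\tau)$.

Fix $L$ large and then $\sigma$ small, so that (3.11) holds at step $0$, with room to spare, for all small $\tau$. The limits as $\tau\to0$ are continuous in $(\xi,D)$, so this remains true in a neighborhood of the chosen pair. There
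$$q_{0,j}\asymp1\ \ (j\le2n),\qquad q_{0,2n+1}\asymp\tau,\qquad q_{0,2n+2}\asymp\tau^2 .$$
These are the relations of (4.3) for $k=0$, and they propagate. Finally, $r_0\asymp\tau$, and $r_1\asymp\tau^2$ by (3.6b). ∎

**Proof of Theorem 4.1:** Write $\omega=(\xi,D)$, let $\Omega$ be any bounded set of such pairs, and take $K$ from Lemma 4.3. Constants may now depend on $f$ and $\Omega$. By (2.1) and (2.2), there is $C_0$ such that, for small $\tau$,

$$\|x_k\|\le C_0\tau,\qquad\|E_k\|\le C_0\tau\qquad(k\le K,\ \omega\in\Omega), \tag{4.6}$$

as long as no earlier step is zero.

*Suppose first that $f$ is a polynomial.* With $\eta=\tau$, let $Y$ range over the squares of the finitely many quantities
$$r_0,\dots,r_K,\qquad\pi_{K,j},\qquad\gamma_{K,j},\qquad\kappa_K .$$
Each $Y$ is a rational function of $(\tau,\omega)$. By Lemma 4.4, it is well defined and not identically zero. So it can be written as
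$$Y=\tau^m\,\frac{a(\omega)+\tau\tilde a(\tau,\omega)}{b(\omega)+\tau\tilde b(\tau,\omega)},$$
where $m$ is an integer, $a,\tilde a,b,\tilde b$ are polynomials, and $a,b\not\equiv0$. Let $\Pi$ be the product of all these polynomials $a$ and $b$. It does not depend on $\Omega$.

The open set of Lemma 4.4 contains a point where $\Pi\ne0$, and at that point $Y\asymp\tau^m$. Hence each $m$ is the one dictated by the standard exponents, and it depends only on $n$. In particular, $m=0$ for $Y=\kappa_K^2$. By Lemma 4.3, $m\ge2$ for every $Y=\gamma_{K,j}^2$.

Put $\alpha=1/(24n)$, and suppose that

$$\omega\in\Omega,\qquad|\Pi(\omega)|\ge\tau^\alpha . \tag{4.7}$$

Every factor of $\Pi$ is bounded on $\Omega$, so every factor has modulus at least $\tau^\alpha/C$. For small $\tau$, uniformly under (4.7), we get

$$C^{-1}\tau^{m+\alpha}\le Y\le C\tau^{m-\alpha}. \tag{4.8}$$

Applied successively to $r_0,\dots,r_K$, this shows that the run reaches step $K$ with $x_K\ne0$. It also shows that all $\pi_{K,j}$ are positive and that
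$$\kappa_K\ge C^{-1}\tau^{\alpha/2},\qquad\bar\gamma_K\le C\tau^{1-\alpha/2}.$$
Replacing $\eta=\tau$ by $\eta=C_0\tau$ changes these quantities only by constant factors. With $L=\tau^{-\alpha}$ we have $L^{-12n}=\tau^{1/2}$, so (3.11) holds for small $\tau$. By Theorem 3.2, the run is regular.

*Now let $f$ be smooth.* Let $\hat f$ be its Taylor polynomial of degree $M\ge2$, and let $\Pi$ be the polynomial just constructed for $\hat f$. We mark the run for $\hat f$ by hats.

The exponents in (4.8) do not depend on $M$. So there is an integer $m_0=m_0(n)\ge1$ such that, under (4.7) and for small $\tau$, each of

$$\hat r_k\ \ (k\le K),\qquad|\hat p_{K,i}|,\qquad\|\hat F_{K,i}\|,\qquad\|\operatorname{adj}(\hat E_K)Q(\hat s_K)\| \tag{4.9}$$

is at least $\tau^{m_0}$. Choose $M=(K+1)m_0+1$, and put
$$\Delta_k=\tau^M+\|x_k-\hat x_k\|+\|E_k-\hat E_k\| .$$
The vectors $f_k$, $s_k$, $f_{k+1}$, and $c_k$ of the two runs differ by $O(\Delta_k)$. As long as $\Delta_k=o(\hat r_k)$, the vectors $w_k$ differ by $O(\Delta_k/\hat r_k^2)$. Since $\|\hat f_{k+1}\|=O(\hat r_k)$, (2.1) gives $\Delta_{k+1}=O(\tau^{-m_0}\Delta_k)$.

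Starting from $\Delta_0=O(\tau^M)$, induction gives $\Delta_k=O(\tau^{m_0+1})$ for $k\le K$. The quantities (4.9) for the two runs therefore agree up to factors $1+O(\tau)$. Thus (4.8) holds for $f$ as well, and its run is regular under (4.7) for small $\tau$.

If $\Pi(\omega)\ne0$, then (4.7) holds for all small $\tau$, which proves (a).

For (b) we use the standard sublevel estimate (see [Carbery & Wright, 2001]): if $\Pi$ is a nonzero polynomial of degree at most $d$, with $d\ge1$, and $\Omega$ is bounded, then $\{\omega\in\Omega:|\Pi(\omega)|<\epsilon\}$ has measure $O(\epsilon^{1/d})$. Take $\tau=\delta$, and let $\Omega$ be the product of the two unit balls in the original variables. This gives (b) with $\nu=\alpha/d$. ∎

**Proof of Theorem 4.2:** Take $M$ as above. We regard the coefficients of $\hat f$ of degrees $2,\dots,M$ as further parameters, so that $\omega=(\xi,J)$. The start $x_0=\tau\xi$, $B_0=\hat f'(x_0)$ is polynomial in $(\tau,\omega)$, and $f'(x_0)-\hat f'(x_0)=O(\tau^M)$. The preceding proof therefore applies, with the sublevel estimate used on $\Pi(\cdot,J)$, once we find an open set of $\omega$ with standard exponents.

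Let $W(a)=Sa/(a^TSa)$, where $S=I$ for the good method and $S=A^TA$ for the bad method. Define

$$\zeta=Q(\xi),\qquad D_1=Q'(\xi)-\zeta W(\xi)^T,\qquad\chi=D_1\zeta,\qquad D_2=D_1-\chi W(\zeta)^T . \tag{4.10}$$

If $\zeta$ and $\chi$ are nonzero, two applications of (2.1) give
$$x_1=\tau^2\zeta+O(\tau^3),\quad E_1=\tau D_1+O(\tau^2),\quad x_2=\tau^3\chi+O(\tau^4),\quad E_2=\tau D_2+O(\tau^2).$$
By (2.5b) with $i=n$ and by (2.3b),

$$\frac{\pi_{2,2n-1}}{\tau}\to h:=|W(\zeta)^T\operatorname{adj}(D_2)Q(\zeta)|,\qquad\frac{\pi_{2,2n}}{\tau^2}\to\|\chi\| . \tag{4.11}$$

We construct $\xi$ and $Q$ by solving (4.10) backwards. Take any basis $b_1,\dots,b_n$ with $\|b_1\|=1$ whose shift $N_0$ has norm less than $1$. Let $D_2$ and $\chi$ be the matrix and vector of (4.5), with $\sigma_{2n-1}$ replaced by $0$. The range of $D_2$ is spanned by $b_1,\dots,b_{n-1}$, and its kernel is spanned by
$$\zeta=b_1+\sum_{i=1}^{n-1}\sigma_{2i-1}b_{i+1}.$$
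The matrix $D_1=D_2+\chi W(\zeta)^T$ is nonsingular, because $\chi$ is outside the range of $D_2$ and $W(\zeta)^T\zeta=1$. Put $\xi=D_1^{-1}\zeta$.

The $b_n$-component of $D_1\xi=\zeta$ reads $W(\zeta)^T\xi=\sigma_{2n-3}/\sigma_{2n-2}$, so $\|\xi\|\to\infty$ as $\sigma\to0$. We restrict $\sigma$ to a sequence along which $\hat\xi=\xi/\|\xi\|$ has a limit $\xi_0$. This limit lies in the kernel of $N_0+b_1W(b_1)^T$, so it is not parallel to $b_1$.

Choose $a$ with $a^Tb_1=1$ and $a^T\xi_0=0$. Put $Q_0(x)=(a^Tx)^2b_n$ and
$$T=\frac{D_1+\zeta W(\xi)^T}{\|\xi\|}-Q_0'(\hat\xi),\qquad Q(x)=Q_0(x)+(\hat\xi^Tx)Tx-\tfrac12(\hat\xi^Tx)^2T\hat\xi .$$
Then $Q'(\xi)=D_1+\zeta W(\xi)^T$ and $Q(\xi)=\frac12Q'(\xi)\xi=\zeta$, so (4.10) holds. As $\sigma\to0$ we have $T\to0$ and $Q\to Q_0$. We take the higher coefficients of $\hat f$ near zero. The constants $L_0$ and $\eta_0$ can then be chosen independently of $\sigma$.

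It remains to check (3.11) at step $2$. As in Lemma 4.4, $\lim_{\tau\to0}\pi_{2,j}\asymp\sigma_j$ for $j\le2n-2$. Both $h$ and $\lim_{\tau\to0}\kappa_2$ tend to $1$ as $\sigma\to0$. By (4.11), $\gamma_{2,2n-1}$ and $\gamma_{2,2n}$ are $O(\tau)$ for fixed $\sigma$. The other $\gamma_{2,j}$ have limits that tend to zero with $\sigma$; for the last two this follows from (4.4) and (4.11).

Hence, for a fixed large $L$ and a fixed small $\sigma$, (3.11) holds at step $2$ for all small $\tau$. By continuity of the limits, this remains true for all nearby $\omega$. At that step the powers of $\tau$ in $q_1,\dots,q_{2n+2}$ are $0,\dots,0,1,2,2,2$. These are $d_3,\dots,d_{2n+4}$, so the runs have standard exponents. ∎

## 5. Runs from Arbitrary Starts

The polynomial in (1.2) is not tied to the starts considered in Section 4. The next result makes no assumption on the start, but it assumes that an exact Q-order exists. Its proof is independent of Sections 3 and 4.

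**Theorem 5.1:** Consider a run of (1.1) in which $\|w_k\|\,\|s_k\|$ is bounded, as it always is for the good method. Suppose that $0<e_k\to0$ and $\log e_{k+1}/\log e_k\to t\in(1,\infty)$. Then $E_k$ tends to a singular matrix $N$. If $\ker N$ is spanned by a unit vector $u_*$ with $Q(u_*)\notin\operatorname{range}N$, then $t=\theta_m$, where $m\le n$ is the algebraic multiplicity of the eigenvalue $0$ of $N$.

**Proof:** We have $r_k\sim e_k\sim\|f_k\|$. The updates in (2.1) have norm at most $r_k^{t-1+o(1)}$, so $E_k$ has a limit $N$. Since $E_{k+1}s_k=g_k$,

$$Ns_k=g_k+\sum_{j>k}f_{j+1}\,w_j^Ts_k . \tag{5.1}$$

Thus $Nu_k\to0$, and $N$ is singular. Under the further hypothesis, $\pm u_k\to u_*$. Hence $|w_j^Ts_k|\sim r_k/r_j$ as $k\to\infty$, uniformly in $j>k$.

The eigenvalue $0$ has a single Jordan block, of size $m$. Choose $z$ with $z^Tu_*=1$ and $z^TN^m=0$. Then $z^TN^{m-1}$ is a nonzero left null vector of $N$, so $|z^TN^{m-1}g_k|\asymp r_k^2$.

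Put $h_{k,i}=z^TN^is_k$. By (5.1),
$$h_{k,i+1}=z^TN^ig_k+\Sigma_{k,i},\qquad\Sigma_{k,i}=\sum_{j>k}(z^TN^if_{j+1})(w_j^Ts_k).$$
Also $f_j=-\sum_{l\ge j}s_l+O(r_j^2)$. We obtain two implications.

- If $|h_{k,i}|=r_k^{\beta+o(1)}$ with $1\le\beta<2$, then $|z^TN^if_j|=r_j^{\beta+o(1)}$. The first term of $\Sigma_{k,i}$ dominates, and $|\Sigma_{k,i}|=r_k^{1-t+t^2\beta+o(1)}$.
- If $|h_{k,i}|\le r_k^{2+o(1)}$, then $|\Sigma_{k,i}|\le r_k^{1-t+2t^2+o(1)}=o(r_k^2)$, and so $h_{k,i+1}=O(r_k^2)$.

Let $\beta_0=1$ and $\beta_{i+1}=1-t+t^2\beta_i$, so that $\beta_i=(1+t^{2i+1})/(1+t)$. We have $|h_{k,0}|\sim r_k$. By induction, $|h_{k,i}|=r_k^{\beta_i+o(1)}$ while $\beta_i<2$, and $|h_{k,i}|\le r_k^{2+o(1)}$ afterwards.

Since $h_{k,m}=0$, we must have $|\Sigma_{k,m-1}|\asymp r_k^2$. The second implication therefore rules out $\beta_{m-1}\ge2$, and the first gives $\beta_m=2$. This is the equation $t^{2m+1}=2t+1$. ∎

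## 6. Concluding Remarks

Theorems 4.1 and 4.2 answer Gay's question for the starts they cover. The R-order is typically not $2^{1/(2n)}$ but the larger number $\theta_n$.

Both conjectures of Mannel [2021] quoted in Section 1 hold on every regular run. The Q-order is $\theta_n>2^{1/(2n)}$. Also $\theta_n<1.3$ for $n\ge2$, so $\theta_n^{2n-1}=2/\theta_n+1/\theta_n^2>2$. More precisely, a regular run is $j$-step Q-quadratically convergent if $\theta_n^j>2$, and it is not if $\theta_n^j<2$. For large $n$ the threshold is about $1.26n$ steps.

In the sense of Brent [1973], the efficiency of a regular run is $\log_2\theta_n$, which is asymptotic to $(\log_23)/(2n)$. Newton's method with finite differences has order $2^{1/(n+1)}$ per evaluation of $f$.

| $n$ | Gay's bound $2^{1/(2n)}$ | $\theta_n$ | Finite-difference Newton $2^{1/(n+1)}$ |
|---|---|---|---|
| 2 | 1.189 | 1.291 | 1.260 |
| 3 | 1.122 | 1.190 | 1.189 |
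| 4 | 1.091 | 1.141 | 1.149 |
| 10 | 1.035 | 1.056 | 1.065 |

For $t=2^{1/(n+1)}$, the inequality $t<\theta_n$ is equivalent to $4/t<2t+1$, that is, to $t>(\sqrt{33}-1)/4$. Hence a regular run is more efficient than finite-difference Newton exactly when $n\le3$. The ranking of these two methods that Gay anticipated is correct from $n=4$ on, although the limiting ratio of their efficiencies is about $0.79$ rather than $0.5$. These are asymptotic statements in exact arithmetic, and a run may reach machine precision before (1.2) becomes visible.

Two questions remain open. First, we have shown that the exceptional starts have density zero at $(x^*,A)$, but not that they have measure zero in a fixed neighborhood. Some exceptions must exist, since $B_0$ can be chosen so that $x_1=x^*$. Second, Section 4 takes the initial errors in $x_0$ and $B_0$ to be of the same order. We have not proved that typical runs are regular when $B_0$ is held fixed and $x_0\to x^*$. Theorems 3.2 and 5.1 apply to such runs whenever their hypotheses are met.
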